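# Distributed Optimisation with Noisy Inequality Constraints is Local: Convergence of PDMM Uniformly in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimisation of a separable convex cost with bounded domain over a graph of bounded degree, subject to linear inequality constraints on its edges and nodes. We show that an arbitrarily small, even bounded, independent perturbation of the linear cost terms and the right-hand sides makes every feasible problem of this kind local. Any point with small excess cost and constraint violation per node is then close to the optimiser, with a modulus that does not depend on the size or topology of the network. No uniform convexity, smoothness, weak coupling or spectral gap is assumed. As a consequence, the inequality-constraint primal-dual method of multipliers (IEQ-PDMM) approximates the optimiser to any mean-square error per node after a number of updates per variable that is independent of the network. This holds for synchronous and stochastic update schemes. Examples show that the result fails for equality constraints, and that the constant in the error bound must be exponential in the inverse noise level.

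## I. Introduction

Distributed optimisation suits large networks because the work of a node in one iteration depends only on its neighbourhood. Much of this benefit is lost if the number of iterations grows with the network. After $k$ iterations, a node has heard only from nodes within $k$ hops. The iteration count can therefore be independent of the network only if the optimiser itself is *local*, that is, approximately determined by nearby data.

PDMM [2], [3] was extended by Heusdens and Zhang [1] to problems of the form

$$\text{minimise } \sum_{i\in\mathcal V} f_i(x_i)\quad\text{subject to } A_{ij}x_i+A_{ji}x_j\preceq b_{ij},\quad (i,j)\in\mathcal E .$$

Their method, IEQ-PDMM, converges for general convex costs when its operator is averaged. Without averaging, its primal iterates converge for uniformly convex costs. These results concern a fixed network. For costs that are not uniformly convex, such as those of linear programs, the objective may be nearly optimal long before the iterates are near the optimiser.

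In [1], inequality constraints differ from equality constraints only through a sign condition on the dual variables. We show that there is also a structural difference. The right-hand side of an inequality can be perturbed without destroying feasibility. Together with noise in the linear cost terms, such a perturbation makes the optimiser local, however small it is.

### A. Related work

Convergence on a fixed network has been established for cone constraints [4] and for lossy networks [1], [5]. Several results that are independent of the network size concern the optimal *value*. Examples are local approximation algorithms for packing and covering programs [6] and limit theorems for sparse random linear programs [7].

Locality of the *optimiser* is known under regularity conditions. Rebeschini and Tatikonda [8] treat smooth, strongly convex flow problems and obtain exponential decay of sensitivity on expanders. Shin, Anitescu and Zavala [9] require a strong second-order condition and linearly independent constraints, with uniform constants. Gamarnik, Goldberg and Weber [10] prove correlation decay in random decision networks when the interactions are weak relative to the noise.

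The property that all nearly optimal solutions are close to the optimiser was introduced by Aldous [11], who called it asymptotic essential uniqueness and proved it for the random assignment problem. Chatterjee and Ray [12] review the models in which it is known to hold or fail. They prove a general stability theorem for a much narrower window of costs than the one considered here. Perturbing worst-case data is the viewpoint of smoothed analysis [13] and of the isolation lemma [14], whose bounds depend on the dimension. That disorder can remove the coexistence of phases is familiar from low-dimensional lattice models [15].

### B. Main contribution

Let $F$ be the perturbed cost, $x^*$ the optimiser of the perturbed problem and $N$ the number of nodes. Our main theorem, Proposition 1, states that for every $\delta>0$ there is a constant $C_\delta$, independent of the network and of the cost functions, such that

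$$\mathbb E\|X-x^*\|^2\le \delta N+C_\delta\,\mathbb E\big[F(X)-F(x^*)\big]$$

for every feasible $X$, however it depends on the data. This is asymptotic essential uniqueness for all bounded-degree convex problems with noisy inequality constraints. Proposition 2 deduces that IEQ-PDMM converges uniformly in the network, and hence that correlations in $x^*$ decay with distance.

The proof has two main steps. First, if two problems differ only far from a node and their solutions are compatible near it, we slide both solutions along their difference. A slowly varying cut-off, as in the Mermin–Wagner argument [16], keeps the required change of data inside the support of the noise. The sliding can be continued until the solutions would leave their bounded domain, which forces the difference to be small. Second, we represent a data-dependent point $X$ by a sparse perturbation of the cost. We draw this perturbation with the exponential mechanism of differential privacy [17], so that it depends only weakly on the data near any one node.

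The proof uses compactness and does not give an explicit $C_\delta$.

### C. Organisation of the paper

Section II collects notation and facts from convex analysis, and Section III describes the problem. Section IV studies pairs of local problems. Section V proves the error bound, which Section VI applies to IEQ-PDMM. Section VII gives two examples and Section VIII concludes.

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for componentwise inequality and $[\cdot]^+$ for the positive part. CCP stands for closed, convex and proper. A family of random variables is *tight* if it is bounded in probability.

### B. Convex programs and monotone operators

Let $\Phi$ be CCP with bounded domain, and put $v(a,b)=\min\{\Phi(x)+a^Tx: Ax\preceq b\}$. This function is concave in $a$ and convex in $b$. We call $(x,\lambda)$ a *KKT pair* at $(a,b)$ if $x$ minimises $\Phi(x)+(a+A^T\lambda)^Tx$ and the slack $s=b-Ax$ satisfies $s\succeq0$, $\lambda\succeq0$ and $\lambda^Ts=0$. Equivalently, $x$ is optimal and $-\lambda\in\partial_bv(a,b)$.

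We call $b$ *strictly feasible* if $A\bar x\prec b$ for some $\bar x\in\operatorname{dom}\Phi$. KKT pairs then exist, and

$$\lambda^T(b-A\bar x)\le \Phi(\bar x)+a^T\bar x-v(a,b).\tag{1}$$

The operator $(a,b)\mapsto-(x,\lambda)$ is monotone. We use two known results.

*Differentiability* [18]. A monotone operator $S$ with nonempty values on an open subset of $\mathbb R^d$ is single-valued and differentiable at almost every point $q$ of that set. That is, for some matrix $J$,
$$\sup_{z\in S(q+u)}\|z-S(q)-Ju\|=o(\|u\|).$$

*Compactness* [19, Ch. 7]. A sequence of CCP functions with domains in a fixed closed ball and minimum values in $[0,1]$ has a subsequence that epi-converges to a CCP function $\Phi$. That is, $\liminf\Phi^k(x^k)\ge\Phi(x)$ whenever $x^k\to x$, and for each $x$ some sequence $x^k\to x$ has $\Phi^k(x^k)\to\Phi(x)$.

If $A,a,b$ converge as well, it follows that limits of KKT pairs are KKT pairs of the limit problem. By (1), the multipliers stay bounded if the limit of $b$ is strictly feasible for the limit problem.

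**Lemma 1.** *Let the KKT pair $(x,\lambda)$ be differentiable at $(a,b)$, and let $g$ be the derivative of $x$ in the direction $(0,u)$. Let $(y,\mu)$ be a KKT pair at $(a,b+tu)$ with $t>0$ and $(\mu-\lambda)^Tu=0$. Then $y=x+tg$, and $(y,\lambda)$ is a KKT pair at $(a,b+tu)$.*

*Proof.* The subgradient inequalities at the two points give $v(a,b+tu)=v(a,b)-t\lambda^Tu$. Hence $\lambda$ is also a multiplier at $b+tu$. By convexity, $(x+\xi(y-x),\lambda)$ is a KKT pair at $(a,b+\xi tu)$ for $0\le\xi\le1$. Differentiating at $\xi=0$ gives $y-x=tg$. ∎

## III. Problem Setting

Let $G=(\mathcal V,\mathcal E)$ have $N$ nodes and $m$ edges. Parallel edges are allowed, so that each edge $e=(i,j)$ carries one scalar constraint. Node $i$ holds $x_i\in\mathbb R^{n_i}$, and $n=\sum_i n_i$. We consider

$$\begin{array}{ll}\text{minimise}& F(x)=\sum_{i\in\mathcal V}\big(f_i(x_i)+a_i^Tx_i\big)\\[1mm] \text{subject to}& A_ex=A_{ei}x_i+A_{ej}x_j\le b_e,\quad e=(i,j)\in\mathcal E,\end{array}\tag{2}$$

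where $b=\bar b+\beta$. Node constraints correspond to $A_{ej}=0$. Nonlinear node constraints can be included in $f_i$.

Fix an integer $\Delta$ and two bounded probability densities $p_a$ and $p_\beta$. Each density is continuous and positive on an open interval and zero outside it. The interval of $p_\beta$ is $(0,\sigma)$ with $\sigma\le1$, and $p_a$ has a finite second moment. Both may, for example, be uniform densities on arbitrarily short intervals.

**Definition 1.** An instance of (2) is *admissible* if the following hold.

1. All degrees and all $n_i$ are at most $\Delta$, $\|A_{ei}\|\le1$, and $|\bar b_e|\le2$.
2. Each $f_i$ is nonnegative and CCP, with domain in the unit ball.
3. Some $\bar x$ satisfies $A\bar x\preceq\bar b$ and $f_i(\bar x_i)\le1$ for all $i$.
4. The entries of $a$ and $\beta$ are independent, with densities $p_a$ and $p_\beta$ respectively.

The numerical bounds only fix the scale, and $\bar x$ need not be known. Since $A\bar x\prec b$, problem (2) almost surely has a unique KKT pair $(x^*,\lambda^*)$. We write $v=F(x^*)$. Throughout, *uniformly* means uniformly over admissible instances, and constants may depend on $\Delta$, $p_a$ and $p_\beta$.

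Give edge $e$ the length $\ell_e=\min(\beta_e,\sigma-\beta_e)$, and let $\operatorname{dist}_\ell$ be the resulting distance.

**Lemma 2.** *For each $t<\infty$, the probability that some self-avoiding path of $r$ edges from a given node has length at most $t$ tends to zero uniformly as $r\to\infty$.*

*Proof.* Choose $s$ with $\mathbb Ee^{-s\ell_e}\le1/(2\Delta)$. There are at most $\Delta^r$ paths, so the probability is at most $e^{st}2^{-r}$. ∎

The next lemma repairs a nearly feasible point.

**Lemma 3.** *For every $\delta>0$ there is $\epsilon>0$ with the following property. If a random vector $X\in\operatorname{dom}F$ satisfies $\mathbb E\|[AX-b]^+\|_1\le\epsilon N$, then some feasible $\tilde X$ satisfies*
$$\mathbb E\|\tilde X-X\|^2\le\delta N,\qquad \mathbb EF(\tilde X)\le\mathbb EF(X)+\delta N.$$

*Proof.* Put $w=[AX-b]^+$ and

$$\theta_i=\max_e\ \min(1,2w_e/\beta_e)\,e^{-\operatorname{dist}_\ell(i,e)/5},\qquad \tilde X_i=(1-\theta_i)X_i+\theta_i\bar x_i ,$$

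where the distance to an edge is that to its nearer endpoint. For $e=(i,j)$ with $\theta_i\ge\theta_j$,

$$A_e\tilde X-b_e\le(1-\theta_j)w_e-\theta_j\beta_e+2(\theta_i-\theta_j).$$

We have $\theta_j\ge\min(1,2w_e/\beta_e)$ and $\theta_i\le e^{\beta_e/5}\theta_j\le(1+\beta_e/4)\theta_j$. The first and third terms are therefore each at most $\theta_j\beta_e/2$, so $\tilde X$ is feasible. Moreover,
$$\|\tilde X-X\|^2\le4\sum_i\theta_i,\qquad F(\tilde X)\le F(X)+\sum_i\theta_i(1+2\|a_i\|).$$
By Cauchy–Schwarz, it suffices to make $N^{-1}\mathbb E\sum_i\theta_i$ small.

Suppose $\theta_i>\eta$. Then either an edge within $r$ hops of $i$ has $2w_e>\eta\beta_e$, or a self-avoiding path of $r$ edges from $i$ has length at most $5\log(1/\eta)$. For any $\zeta>0$, the expected number of edges with $2w_e>\eta\beta_e$ is at most $m\Pr(\beta_e\le\zeta)+2\epsilon N/(\eta\zeta)$. Now choose $\eta$, $r$, $\zeta$ and $\epsilon$ in this order, using Lemma 2. ∎

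## IV. Rigidity of Local Problems

Fix a root $o\in\mathcal V$ and a radius $r\ge1$. Nodes fewer than $r$ hops from $o$ are *interior*, and nodes exactly $r$ hops away form the *boundary* $\partial$. The *window* consists of these nodes and the edges incident to an interior node. In this section all vectors and matrices are restricted to the window. Its data $q=(a,\beta)$ range over an open box $Q$, and their law $\nu$ is equivalent to Lebesgue measure on $Q$.

Fixing the other data and minimising over the other variables turns (2) into a *local problem*

$$\text{minimise }\sum_{i\text{ interior}}f_i(x_i)+\phi(x_\partial)+a^Tx\quad\text{subject to }Ax\preceq b .\tag{3}$$

The boundary cost $\phi$ is CCP with domain in a product of unit balls. We normalise it by $\min\phi=0$. The KKT conditions of (3) are:

- (K1) $x_i$ minimises $f_i(x_i)+(a+A^T\lambda)_i^Tx_i$ at each interior node;
- (K2) $s\succeq0$, $\lambda\succeq0$ and $\lambda^Ts=0$;
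- (K3) $x_\partial$ minimises $\phi(x_\partial)+(a+A^T\lambda)_\partial^Tx_\partial$.

Let $\mathcal P$ and $\hat{\mathcal P}$ be two local problems that differ only in their boundary costs. Take KKT pairs $(x,\lambda)$ of $\mathcal P$ and $(\hat x,\hat\lambda)$ of $\hat{\mathcal P}$ at the same $q$. With $h=x-\hat x$, define

$$\gamma_i=\big(A^T(\hat\lambda-\lambda)\big)_i^Th_i,\qquad\gamma_e=(\lambda_e-\hat\lambda_e)A_eh .\tag{4}$$

At an interior node, $\gamma_i$ is the sum of the errors of the crossed pairs $(\hat x,\lambda)$ and $(x,\hat\lambda)$ in the minimisation (K1). On an edge, $\gamma_e=\lambda_e\hat s_e+\hat\lambda_es_e$. All these terms are nonnegative, and we call their sum $\gamma$ the *gap*. The gap vanishes exactly when both crossed pairs satisfy (K1) and (K2).

Let $\rho$ be the $\ell$-distance from $o$ to $\partial$ within the window, with $\rho=\infty$ if $\partial$ is empty.

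**Lemma 4.** *Suppose that every $q\in Q$ is strictly feasible for $\mathcal P$. Let $\Omega\subseteq Q$ be the set of data that are strictly feasible for $\hat{\mathcal P}$. If $\gamma=0$ almost everywhere on $\Omega$, then $\|x_o-\hat x_o\|\le4/\rho$ almost everywhere on $\Omega$.*

*Proof.* Multipliers are locally bounded on $\Omega$. By taking limits, we obtain two KKT pairs with zero gap at *every* point of $\Omega$.

Fix a point of $\Omega$ at which both KKT pairs are differentiable and $\gamma=0$. Only $b$ will be varied. Put $\theta_i=[1-\operatorname{dist}_\ell(o,i)/\rho]^+$, with distances taken in the window. Then $\theta_o=1$ and $\theta$ vanishes on $\partial$. For each edge, let $\theta_e$ be the value of $\theta$ at one chosen endpoint. Define

$$g_i=\theta_ih_i,\qquad u_e=A_eg-\theta_eA_eh .$$

If $e=(i,j)$ and $\theta_e=\theta_i$, then $u_e=(\theta_j-\theta_i)A_{ej}h_j$. Hence $|u_e|\le2\ell_e/\rho$, and the data with right-hand side $b+tu$ lie in $Q$ for $0\le t<\rho/2$. For any vector $\eta$ indexed by the edges,

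$$\eta^Tu=\sum_i\theta_i(A^T\eta)_i^Th_i-\sum_e\theta_e\eta_eA_eh .\tag{5}$$

In particular, $(\hat\lambda-\lambda)^Tu=0$.

Let $H(t)$ be the statement that $(\hat x+tg,\hat\lambda)$ and $(x+tg,\lambda)$ are KKT pairs of $\hat{\mathcal P}$ and $\mathcal P$ at $b+tu$. Clearly $H(0)$ holds. We prove $H(t)$ for $t=0,\frac12,1,\ldots$ below $\rho/2$.

*Step 1: sliding.* Assume $H(t)$. The gap depends only on differences, so it is still zero. Let $0\le\xi\le1$ and consider $\hat x+(t+\xi)g$.

- At node $i$, it lies on the segment between $(\hat x+tg)_i$ and $(x+tg)_i$. Both endpoints satisfy (K1) with $\hat\lambda$.
- Its slack on edge $e$ at $b+(t+\xi)u$ is a convex combination, with weight $\xi\theta_e$, of the two slacks in $H(t)$. Both satisfy (K2) with $\hat\lambda$.
- Its boundary values are unchanged, so (K3) holds.

Hence

$$(\hat x+(t+\xi)g,\hat\lambda)\text{ is a KKT pair of }\hat{\mathcal P}\text{ at }b+(t+\xi)u .\tag{6}$$

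By symmetry, $(x+(t-\xi)g,\lambda)$ is a KKT pair of $\mathcal P$ at $b+(t-\xi)u$. Taking $t=0$ shows that both $\hat x$ and $x$ have derivative $g$ in the direction $u$.

*Step 2: continuation.* Assume $H(0),H(\frac12),\ldots,H(t)$, and let $t'=t+\frac12<\rho/2$. For $\hat{\mathcal P}$, the vector $b$ is strictly feasible and $b+(t+1)u$ is feasible by (6). So $b+t'u$ is strictly feasible. There are therefore KKT pairs $(\hat y,\hat\mu)$ of $\hat{\mathcal P}$ and $(y,\mu)$ of $\mathcal P$ at $b+t'u$ with zero gap.

By (6), $\hat\lambda$ is a multiplier along the whole segment from $b$ to $b+(t+1)u$. The value of $\hat{\mathcal P}$ is thus affine on this segment. Since $b+t'u$ lies inside it, $(\hat\mu-\hat\lambda)^Tu=0$. Lemma 1 gives $\hat y=\hat x+t'g$.

Because the gap is zero, $(\hat y,\mu)$ satisfies (K1) and (K2). If $\theta_i>0$ and $h_i\ne0$, then $\hat y_i$ lies strictly inside the segment of Step 1. The objective of (K1) with multiplier $\hat\lambda$ is constant on that segment, while the one with $\mu$ is minimal at $\hat y_i$. Hence $(A^T(\mu-\hat\lambda))_i^Th_i=0$.

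If $\theta_e>0$ and $A_eh\ne0$, then the slack of $\hat y$ on $e$ is a strict convex combination of two distinct nonnegative numbers. It is positive, so $\mu_e=\hat\lambda_e=0$.

Now (5) gives $(\mu-\hat\lambda)^Tu=0$, and hence $(\mu-\lambda)^Tu=0$. By Lemma 1, applied to $\mathcal P$, the pair $(x+t'g,\lambda)$ is a KKT pair at $b+t'u$. Together with (6), this proves $H(t')$.

*Step 3: conclusion.* By (6), both $\hat x_o$ and $\hat x_o+(t+1)h_o$ lie in the unit ball for every $t\in\{0,\frac12,1,\ldots\}$ below $\rho/2$. Hence $\|h_o\|\le4/\rho$. ∎

We need an approximate version that holds uniformly.

**Lemma 5.** *For all $r$, $L<\infty$ and $\eta>0$ there is $M<\infty$ with the following property. Let $\mathcal P$ and $\hat{\mathcal P}$ be local problems of radius $r$ that share the window of an admissible instance and are strictly feasible on $Q$. If*

$$\int\lambda^T\beta\,d\nu\le L\qquad\text{and}\qquad\nu\big(\|\hat\lambda\|\le M,\ \gamma>1/M\big)\le1/M,\tag{7}$$

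*then*
$$\nu\big(\|\hat\lambda\|\le L,\ \|x_o-\hat x_o\|>4/\rho+\eta\big)\le\eta .$$

*Proof.* Suppose there are counterexamples with $M\to\infty$. Along a subsequence, the window graph and the dimensions are constant, $A$ and $\bar b$ converge, and all costs epi-converge. This defines two limit problems.

For each limit problem, the feasible right-hand sides form a convex set that is closed under increasing the entries. Its interior is the strictly feasible set, and its boundary is null. By Section II-B, the KKT pairs converge at almost every strictly feasible $q$. At every infeasible $q$, the norms of the multipliers tend to infinity.

The first condition in (7) and Fatou's lemma show that almost every $q\in Q$ is feasible for the limit of $\mathcal P$. Hence every $q\in Q$ is strictly feasible for it. The second condition shows that the limiting gap vanishes almost everywhere on the strictly feasible set $\Omega$ of the limit of $\hat{\mathcal P}$.

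Lemma 4 now applies. The indicator of the event in the conclusion therefore tends to zero almost everywhere on $\Omega$. It also tends to zero almost everywhere outside $\Omega$, where $\|\hat\lambda\|\to\infty$. Dominated convergence gives a contradiction. ∎

## V. An Error Bound Independent of the Network

In this section $j$ indexes the $n$ scalar coordinates of $x$. Fix $\kappa$ with $1/\kappa$ a positive integer, and let $\tau\in(0,1)$. Let $W$ contain each coordinate with probability $\tau$, independently of the other coordinates and of everything introduced so far. A node is *marked* if it has a coordinate in $W$.

We perturb the cost by one of the following two finite families $(\psi_y)_{y\in\mathcal Y}$ of separable convex functions:

$$\begin{aligned}(+)\quad&\psi_y(x)=\tfrac\kappa2\|x_W\|^2,&&\mathcal Y\text{ a singleton},\\ (-)\quad&\psi_y(x)=\tfrac\kappa2\|y-x_W\|^2-\tfrac\kappa2\|x_W\|^2,&&\mathcal Y=(\kappa\mathbb Z\cap[-1,1])^W .\end{aligned}$$

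In the second family each $\psi_y$ is affine in $x$. Let $w_y$ be the optimal value of (2) with cost $F+\psi_y$. Given the data and $W$, draw $Y=y$ with probability

$$\pi=\frac{\exp(-\kappa^{-3}w_y)}{\mathcal Z},\qquad\mathcal Z=\sum_{y\in\mathcal Y}\exp(-\kappa^{-3}w_y).\tag{8}$$

Let $(\hat x,\hat\lambda)$ be the KKT pair for the cost $F+\psi_Y$.

**Lemma 6.** *For fixed $\kappa$ and either family, $N^{-1}\mathbb E\|\hat x-x^*\|_1\to0$ uniformly as $\tau\to0$.*

*Proof.* Take any sequence of admissible instances with $\tau\to0$, and let $o$ be an independent, uniformly distributed node. It suffices to show that $\|\hat x_o-x_o^*\|\to0$ in probability.

Fix $r$. Let $q$ be the data in the window of $o$, and let $\omega$ consist of $o$, $W$, $Y$ and the remaining data. With probability tending to one, no interior node is marked. In that case $\omega$ determines two local problems as in Section IV: $\mathcal P$ comes from $F$, and $\hat{\mathcal P}$ comes from $F+\psi_Y$. All events below that involve these problems are understood to include the absence of marked interior nodes.

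*Step 1: the gap is small and the multipliers are tight.* Define (4) on the whole network, with $x=x^*$ and $\lambda=\lambda^*$. The sum of all $\gamma_i$ and $\gamma_e$ is identically zero. The terms of edges and unmarked nodes are nonnegative. Since $\psi_Y$ varies by at most $2\kappa$ in each coordinate of $W$, the terms of the marked nodes sum to at least $-2\kappa|W|$. The nonnegative terms thus sum to at most $2\kappa|W|$.

Each node and edge lies in boundedly many windows. Hence the gap $\gamma(q)$ of the window tends to zero in probability. Similarly, (1) gives $\mathbb E[\lambda^{*T}\beta]+\mathbb E[\hat\lambda^T\beta]\le CN$, so

$$\mathbb E\sum_{e\text{ in the window}}(\lambda_e^*+\hat\lambda_e)\beta_e\le C(r).\tag{9}$$

In particular, $\hat\lambda(q)$, restricted to the window, is tight.

*Step 2: resampling the window.* Let $q'=(a',\beta')$ be an independent copy of the window data, and let $b'$ be its right-hand side. Put $R=\pi(q')/\pi(q)$, where (8) is evaluated with $\omega$ fixed.

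We first show that $\log\mathcal Z(q')-\log\mathcal Z(q)$ is tight. Replace the entries one at a time, noting that every intermediate data vector has the original law. The function $\log\mathcal Z$ is $\kappa^{-3}$-Lipschitz in each entry of $a$. In $\beta_e$ it is nondecreasing and locally Lipschitz, with derivative $\kappa^{-3}\mathbb E[\hat\lambda_e\mid\text{all data},W]$ almost everywhere. On any compact subinterval of $(0,\sigma)$, the function $\beta_ep_\beta(\beta_e)$ is bounded below. By (9), the increment of $\log\mathcal Z$ over such a subinterval has bounded expectation. This proves the tightness.

Convexity in $b$ gives

$$w_Y(q')-w_Y(q)\le\|a'-a\|_1+\hat\lambda(q')^T(b-b').$$

Consequently $1/R$ is tight on the event $\{b'\succeq b\}$. For each fixed $M$, it is also tight on the event $\{\|\hat\lambda(q')\|\le M\}$.

The triple $(\omega,q,q')$ has density $\pi(q)$ with respect to a measure that is symmetric in $q$ and $q'$. Let $E$ be an event determined by $(\omega,q)$, and let $E'$ be the same event for $(\omega,q')$. Bounding $\pi(q)$ by $K\pi(q')$ and exchanging $q$ and $q'$ gives, for every $K>0$,

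$$\Pr(E',\,R\ge1/K)\le K\Pr(E),\qquad\Pr(E,\,R\ge1/K)\le K\Pr(E').\tag{10}$$

*Step 3: applying Lemma 5.* Step 1 and the first inequality in (10) imply that, for each $M$,

$$\Pr\big(\|\hat\lambda(q')\|\le M,\ \gamma(q')>1/M\big)\to0 .$$

Given $\omega$, the vector $q'$ has law $\nu$. So the second condition in (7) holds with probability tending to one.

Fix $L$ and $\eta$. Let $E$ be the event that the first condition in (7) holds, that $\|\hat\lambda(q)\|\le L$, and that $\|\hat x_o-x_o^*\|>4/\rho+\eta$. Lemma 5, applied with arbitrarily small values of its parameter $\eta$, gives $\Pr(E')\to0$.

The second inequality in (10) now gives $\Pr(E,\,b'\succeq b)\to0$. The conditional probability $\Pr(b'\succeq b\mid\omega,q)$ is bounded away from zero in probability. Hence $\Pr(E)\to0$.

Letting $L\to\infty$ and using (9), we obtain $\Pr(\|\hat x_o-x_o^*\|>4/\rho+\eta)\to0$. Finally, Lemma 2 shows that $\rho\to\infty$ in probability, uniformly, as $r\to\infty$. ∎

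The next lemma allows the sparse perturbation to be replaced by its mean.

**Lemma 7.** *Let $K=\sup p_a$. For either sign,*

$$\mathbb E\min_{Ax\preceq b}\Big[F(x)\pm\tfrac\kappa2\big(\|x_W\|^2-\tau\|x\|^2\big)\Big]\ge\mathbb Ev-2K\kappa^2\tau n .$$

*Proof.* The perturbation is $\sum_j\xi_jx_j^2/2$, where the $\xi_j$ are independent and centred, with $\mathbb E\xi_j^2\le\kappa^2\tau$. Add these terms one at a time. Let $H$ be the objective before term $j$ is added, let $x^\circ$ minimise it, and put $u(t)=\min[H(x)+tx_j]$. All minima are over the feasible set.

On that set, $\xi_jx_j^2/2\ge\xi_j(x_j^\circ)^2/2-|\xi_j||x_j-x_j^\circ|$. Both numbers $u(\pm\xi_j)\mp\xi_jx_j^\circ-u(0)$ are nonpositive, so their minimum is at least their sum. Hence

$$\min\big[H+\xi_jx_j^2/2\big]\ge u(0)+\xi_j(x_j^\circ)^2/2-\big[2u(0)-u(\xi_j)-u(-\xi_j)\big].$$

The middle term has mean zero. As a function of the $j$th entry of $a$, the minimum of $H$ is concave with slopes in $[-1,1]$. The last bracket is its nonnegative second difference, whose Lebesgue integral is at most $2\xi_j^2$. Its expectation is therefore at most $2K\kappa^2\tau$. Summing over $j$ completes the proof. ∎

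**Proposition 1.** *For every $\delta>0$ there are $C_\delta<\infty$ and $\epsilon_\delta>0$, depending only on $\delta$, $\Delta$, $p_a$ and $p_\beta$, with the following property. Consider any admissible instance and any random vector $X\in\operatorname{dom}F$, which may depend on the data in an arbitrary way.*

*(a) If $AX\preceq b$, then*
$$\mathbb E\|X-x^*\|^2\le\delta N+C_\delta\,\mathbb E[F(X)-v].$$

*(b) If $\mathbb E[F(X)-v]\le\epsilon_\delta N$ and $\mathbb E\|[AX-b]^+\|_1\le\epsilon_\delta N$, then $\mathbb E\|X-x^*\|^2\le\delta N$.*

*Proof.* (a) Take $W$ independent of $X$ and the data. The entropy of (8) is at most $\log|\mathcal Y|\le2|W|/\kappa$. Hence the conditional mean of $w_Y$ is at most $\min_yw_y+2\kappa^2|W|$. In the family $(-)$, rounding $X_W$ to a point of $\mathcal Y$ costs at most $\kappa^3|W|/2$. For either family we therefore have

$$\mathbb E\Big[F(\hat x)\pm\tfrac\kappa2\|\hat x_W\|^2\Big]\le\mathbb Ew_Y\le\mathbb E\Big[F(X)\pm\tfrac{\kappa\tau}2\|X\|^2\Big]+3\kappa^2\tau n .$$

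Bounding the left-hand side by Lemma 7 gives

$$\pm\,\mathbb E\big[\|\hat x\|^2-\|X\|^2\big]\le\frac2{\kappa\tau}\mathbb E[F(X)-v]+(6+4K)\kappa n .$$

Choose $\kappa$ so that the last term is at most $\delta N/12$. By Lemma 6, we can then choose $\tau$ so that $2\,\mathbb E\|\hat x-x^*\|_1\le\delta N/12$ for both families. Since $|\|\hat x\|^2-\|x^*\|^2|\le2\|\hat x-x^*\|_1$, we obtain

$$\big|\mathbb E\|X\|^2-\mathbb E\|x^*\|^2\big|\le\frac2{\kappa\tau}\mathbb E[F(X)-v]+\frac{\delta N}6 .$$

Apply this to $X$ and to $X'=(X+x^*)/2$, whose excess cost is at most half that of $X$. The identity

$$\|X-x^*\|^2=2\big(\|X\|^2-\|x^*\|^2\big)-4\big(\|X'\|^2-\|x^*\|^2\big)$$

then gives (a) with $C_\delta=8/(\kappa\tau)$.

(b) Apply (a), with $\delta/8$ in place of $\delta$, to the point $\tilde X$ of Lemma 3. Then take the tolerance in that lemma, and $\epsilon_\delta$, sufficiently small. ∎

**Remark 1.** Since $X$ may be the nearly optimal point farthest from $x^*$, Proposition 1 controls the whole set of nearly optimal points. It therefore applies to any algorithm. It plays the role that uniform convexity plays in [1], although every $f_i$ may be linear on its domain.

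## VI. Convergence of Synchronous and Stochastic IEQ-PDMM

We recall the method of [1]. Let $Cx\in\mathbb R^{2m}$ list the two terms $A_{ei}x_i$ and $A_{ej}x_j$ of every edge, and let $d=\frac12(b^T,b^T)^T$. With $J=(I\ \ I)$ we have $J(Cx-d)=Ax-b$. Let $\Pi$ be the projection onto the cone $\mathcal M=\{(\lambda^T,\lambda^T)^T:\lambda\succeq0\}$, whose polar is $\{w:Jw\preceq0\}$. For $c>0$, the operator $T$ is given by

$$x\in\arg\min_x\Big(F(x)+z^TCx+\frac c2\|Cx-d\|^2\Big),\qquad y=z+2c(Cx-d),\qquad Tz=2\Pi y-y .$$

The minimisation separates over the nodes, and each node breaks ties by a fixed measurable rule. For $\alpha\in(0,1]$ we consider

$$Z^{(k+1)}=Z^{(k)}+\alpha U^{(k)}\big(TZ^{(k)}-Z^{(k)}\big),\qquad Z^{(0)}=0 .\tag{11}$$

The $U^{(k)}$ are i.i.d. diagonal matrices with entries in $\{0,1\}$, independent of the data. The diagonal entries of $\bar U=\mathbb EU^{(k)}$ lie in $[p,\Delta p]$ for some $p\in(0,1]$. The choice $U^{(k)}=I$ is the synchronous method. Random $U^{(k)}$ model asynchronous updates and transmission losses, as in [1].

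Let $X^{(k)}$ be the primal point belonging to $Z^{(k)}$, and put $\bar X^{(k)}=\frac1k\sum_{t<k}X^{(t)}$. Up to the factor $\Delta$, the expected number of updates per variable is $s=pk$.

**Proposition 2.** *For every $\delta>0$ there is $s_\delta$, depending only on $\delta$, $\Delta$, $p_a$, $p_\beta$, $c$ and $\alpha$, such that for every admissible instance and all $k$ with $pk\ge s_\delta$,*

$$\frac1N\mathbb E\|\bar X^{(k)}-x^*\|^2\le\delta .$$

*If $\alpha<1$, then also $\frac1{kN}\sum_{t<k}\mathbb E\|X^{(t)}-x^*\|^2\le\delta$.*

*Proof.* We adapt the usual ergodic estimate [20] and the weighted norm of [21], avoiding any bound on $\|\lambda^*\|$. Below, $B$ denotes constants, and $o(\cdot)$ refers to $s\to\infty$, uniformly in the instance and the update law.

*Step 1: one iteration.* Put $\varrho=Cx-d$, $\varrho^*=Cx^*-d$ and $\mu=z+c\varrho$. For $\lambda\succeq0$, define $\tilde\mu=(\lambda^T,\lambda^T)^T$, $\tilde z=\tilde\mu-c\varrho^*$ and $\tilde y=\tilde\mu+c\varrho^*$. Since $-C^T\mu\in\partial F(x)$,

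$$\|y-\tilde y\|^2-\|z-\tilde z\|^2=4c(\mu-\tilde\mu)^T(\varrho-\varrho^*)\le-4c\big[F(x)-v+\tilde\mu^T(\varrho-\varrho^*)\big].$$

Write $y=\Pi y+cw$, where $w$ lies in the polar cone and is orthogonal to $\Pi y$. Then $Tz=\Pi y-cw$. As $\varrho^*$ also lies in the polar cone,

$$\|Tz-\tilde z\|^2-\|y-\tilde y\|^2=-4c(\Pi y-\tilde\mu)^T(w-\varrho^*)\le-4c\,\tilde\mu^T\varrho^* .$$

Adding the two inequalities gives

$$\|Tz-\tilde z\|^2\le\|z-\tilde z\|^2-4c\big[F(x)-v+\lambda^T(Ax-b)\big].\tag{12}$$

Moreover, $Tz-z=2c(\varrho-w)$, so

$$Ax-b\preceq J(Tz-z)/(2c).\tag{13}$$

*Step 2: summation.* Put $R^{(t)}=TZ^{(t)}-Z^{(t)}$ and $\Psi_k=\frac1k\sum_{t<k}\mathbb E[F(X^{(t)})-v]$. Note that $\Psi_k\ge-BN$. Measure distances in the norm defined by $p\bar U^{-1}$, whose eigenvalues lie in $[1/\Delta,1]$. In conditional expectation, one step of (11) changes the squared distance to $\tilde z$ by

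$$p\alpha\big(\|TZ^{(t)}-\tilde z\|^2-\|Z^{(t)}-\tilde z\|^2\big)-p\alpha(1-\alpha)\|R^{(t)}\|^2 .$$

For any $\lambda\succeq0$ that depends only on the data, (12) therefore gives

$$\begin{aligned}&\frac1\Delta\mathbb E\|Z^{(k)}-\tilde z\|^2+p\alpha(1-\alpha)\sum_{t<k}\mathbb E\|R^{(t)}\|^2\\&\qquad+4c\alpha s\Big(\Psi_k+\mathbb E\big[\lambda^T(A\bar X^{(k)}-b)\big]\Big)\le B\big(N+\mathbb E\|\lambda\|^2\big).\end{aligned}\tag{14}$$

Taking $\lambda=0$ shows that $\Psi_k\le BN/s$.

Next let $X^\dagger=\mathbb E[\bar X^{(k)}\mid a,b]$. Take $\lambda_e=\sqrt s$ on the edges violated by $X^\dagger$, and $\lambda_e=0$ elsewhere. For $s\ge1$, (14) gives $\mathbb E\|[AX^\dagger-b]^+\|_1\le BN/\sqrt s$. Jensen's inequality and Lemma 3 then imply
$$\Psi_k\ge\mathbb E[F(X^\dagger)-v]\ge-o(N).$$

Use (14) again with $\lambda=0$, at every time up to $k$. For the times $t$ with $pt\le\sqrt s$, use the bound $\Psi_t\ge-BN$ instead. We obtain

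$$\max_{t\le k}\mathbb E\|Z^{(t)}\|^2=o(sN),\qquad\frac{1-\alpha}k\sum_{t<k}\mathbb E\|R^{(t)}\|^2=o(N).\tag{15}$$

*Step 3: feasibility.* By (11),

$$\alpha\bar U\sum_{t<k}R^{(t)}=Z^{(k)}-\alpha\sum_{t<k}(U^{(t)}-\bar U)R^{(t)} .$$

The last sum is a martingale, with second moment at most $\Delta p\sum_{t<k}\mathbb E\|R^{(t)}\|^2$. Since $\|R^{(t)}\|\le2\|Z^{(t)}\|+B\sqrt N$, this is $o(s^2N)$ by (15). Hence $\mathbb E\|\frac1k\sum_{t<k}R^{(t)}\|^2=o(N)$.

By (13) and Cauchy–Schwarz, $\mathbb E\|[A\bar X^{(k)}-b]^+\|_1=o(N)$. Also $\mathbb E[F(\bar X^{(k)})-v]\le\Psi_k\le BN/s$. Proposition 1(b) gives the first claim.

For $\alpha<1$, apply Proposition 1(b) to $X^{(t)}$ with $t$ uniform on $\{0,\ldots,k-1\}$. Its hypotheses follow from (13), (15) and the bound on $\Psi_k$. ∎

**Remark 2.** In the synchronous method, $\bar X_i^{(k)}$ depends only on the data within $k$ hops of node $i$. Denote these data by $\mathcal D_i^k$. Proposition 2 then implies

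$$\frac1N\sum_{i\in\mathcal V}\mathbb E\big\|x_i^*-\mathbb E[x_i^*\mid\mathcal D_i^k]\big\|^2\to0\quad\text{uniformly as }k\to\infty .$$

Thus correlations in the optimiser decay on every graph of bounded degree. Unlike [8]–[10], this requires neither regularity nor weak coupling. It is, however, an average over the nodes, and it comes without an explicit rate.

## VII. Examples

In both examples, $f_i$ is the indicator function of $[-1,1]$.

### A. Equality constraints

Let $G$ be a path with exact constraints $x_i=x_{i+1}$, and let the $a_i$ be standard Gaussian. Then every $x_i^*$ equals $-\operatorname{sign}(\sum_ja_j)$. After $k$ synchronous iterations of any distributed algorithm, a node knows at most $2k+1$ of the $a_j$. By the Gaussian arcsine formula, its mean-square error for $2k+1\le N$ is at least

$$1-\frac2\pi\arcsin\frac{2k+1}N\ \ge\ 1-\frac{2k+1}N .$$

A number of iterations proportional to $N$ is therefore necessary, despite the noise in the costs. Now replace each equality by two inequalities $\pm(x_i-x_{i+1})\le\beta_e$ with independent tolerances. However small the range of these tolerances, Proposition 2 applies to the new problem and the dependence on $N$ disappears.

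### B. Dependence on the noise level

Take a family of 3-regular expanders. For some $c_0>0$, every set $S$ of at most $N/2$ nodes has, together with its neighbours, at least $(1+c_0)|S|$ nodes. Place two constraints $\pm(x_i-x_j)\le\beta_e$ on each link. Let $\beta_e$ be uniform on $(0,\sigma)$ and $a_i$ uniform on $(-\sigma,\sigma)$, with $\sigma\le\frac12$.

Suppose that at least half of the $x_i^*$ are nonpositive; the other case is symmetric. The point $X_i=\min(x_i^*+\frac12,1)$ is feasible, and $\|X-x^*\|^2\ge N/8$. It differs from $x_i^*+\frac12$ only on $S=\{i:x_i^*>\frac12\}$.

All nodes within $\lfloor1/(2\sigma)\rfloor$ hops of $S$ have $x_i^*>0$, so there are at most $N/2$ of them. Expansion gives $|S|\le Ne^{-c_1/\sigma}$ for some $c_1>0$. Hence

$$\mathbb E[F(X)-v]\le\tfrac12\mathbb E\Big|\sum_ia_i\Big|+Ne^{-c_1/\sigma}\le\sqrt N+Ne^{-c_1/\sigma}.$$

Letting $N\to\infty$ in Proposition 1(a) shows that $C_{1/16}\ge e^{c_1/\sigma}/16$. No error bound that is independent of the network can therefore be polynomial in $1/\sigma$.

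## VIII. Conclusions

We have shown that arbitrarily small noise in the linear costs and right-hand sides makes inequality-constrained convex problems on bounded-degree graphs local. All nearly optimal points are close to the optimiser of the perturbed problem, uniformly in the network. Synchronous and stochastic IEQ-PDMM therefore approximate that optimiser in a number of updates per variable that does not depend on the network size or topology. Exact equality constraints do not have this property. The constant in the error bound is at least exponential in the inverse noise level, and an explicit upper bound remains open.
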